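\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\title{Quasi-polynomial observability from any boundary patch\\ for randomly perturbed gas giant metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
We study the normal modes of a gas giant manifold through their flux on a small fixed patch of the singular boundary. On a symmetric planet this flux can be exponentially small. We add to an arbitrary smooth gas giant metric an explicit, arbitrarily small, smooth random perturbation. We prove that, almost surely, on any given patch every mode of sufficiently high frequency $\lambda$ then has flux at least $\exp(-(\log\lambda)^C)$, and that high frequencies are separated by at least $\exp(-C(\log\lambda)^2)$. No condition is imposed on the geodesics. The corresponding interior bound holds down to the wavelength scale, also on closed manifolds.

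Consequently, waves of frequency at most $\lambda$ are observable from any patch in quasi-polynomial time and at quasi-polynomial cost. Moreover, among planets with these properties, the record on one patch, for all positive times, of one unknown smooth wave exciting all but finitely many modes determines both the metric and the wave.
\end{abstract}

\section{Introduction}

Let $X$ be a compact connected smooth manifold of dimension $d=n+1\ge2$, with boundary $M$ and interior $X^\circ$. A gas giant metric of order $\alpha\in(0,2)$ has the form $g=\bar g/\rho^\alpha$, where $\bar g$ is a Riemannian metric smooth up to $M$ and $\rho$ is a boundary defining function. It models a planet whose sound speed tends to zero at the surface. Let $x$ be the distance to $M$. By \cite[Proposition 2]{dHIKM}, near $M$,
\begin{equation}\label{eq:metric}
g=dx^2+x^{-\beta}g_1(x),\qquad \beta=\frac{2\alpha}{2-\alpha},
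\end{equation}
where $g_1$ is a family of metrics on $M$ depending smoothly on $x^{1+\beta/2}$. We put $G=g_1(0)$ and $\nu=\frac12+\frac{\beta n}{4}$.

The Friedrichs Laplacian $\triangle_g$ has discrete spectrum $0<\lambda_1^2\le\lambda_2^2\le\cdots$, with polynomially bounded counting function \cite{CdV}. Let $(\phi_j)$ be a real orthonormal eigenbasis and $\mathcal D=\bigcap_kD(\triangle_g^k)$. By a \emph{wave} we mean a solution of
\begin{equation}\label{eq:wave}
\partial_t^2u+\triangle_gu=0,\qquad u|_{t=0}=u_0\in\mathcal D,\qquad \partial_tu|_{t=0}=u_1\in\mathcal D.
\end{equation}
The observed quantity is the physical flux
\[
\Obs u=\lim_{x\to0^+}x^{1-2\nu}\partial_xu .
\]

\subsection{Main results}

De Hoop, Kykk\"anen and Tr\'elat \cite{dHKT} introduced this observation problem with the aim of inferring the inside of a planet from its surface. Their main inequality uses all of $M$. They point out that high modes can avoid a fixed patch $\omega\subset M$. Using separation of variables and a tangential spectral cutoff $\Lambda$, they obtain a localized estimate with cost $e^{C\sqrt\Lambda}$. On a symmetric planet an exponential loss cannot be avoided, however long one observes (Remark~\ref{rem:round}).

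We show that this loss disappears under an arbitrarily small random perturbation. In Section~\ref{sec:model} we attach to any gas giant metric $g$ a random metric
\[
g_\xi=g+\sum_\iota a_{m(\iota)}\,\xi_\iota\,S_\iota .
\]
The $S_\iota$ are fixed bumps of diameter about $2^{-m(\iota)}$, the $\xi_\iota$ are independent and uniform in $[-1,1]$, and $a_m$ decays faster than any power of $2^{-m}$. Every $g_\xi$ is a smooth gas giant metric of order $\alpha$, and $\rho^\alpha g_\xi$ can be kept as close as desired to $\bar g$ in $C^\infty(X)$.

\begin{theorem}\label{thm:main}
Let $g$ be any gas giant metric on $X$. There is a deterministic constant $C$ such that, almost surely, the modes of $g_\xi$ have the following properties.
\begin{enumerate}
\item[(i)] For all large $j$, $\lambda_{j+1}-\lambda_j\ge\exp(-C(\log\lambda_j)^2)$.
\item[(ii)] For all large $j$ and every $z\in X$ with $x(z)\ge2/\lambda_j$,
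\[
\norm{\phi_j}_{L^2(B(z,1/\lambda_j))}\ge\exp(-(\log\lambda_j)^C).
\]
\item[(iii)] For every nonempty open $\omega\subset M$ and all $j\ge j_0(\xi,\omega)$,
\begin{equation}\label{eq:main}
\boxed{\ \norm{\Obs\phi_j}_{L^2(\omega)}\ge\exp\big(-(\log\lambda_j)^C\big).\ }
\end{equation}
\end{enumerate}
Statements (i) and (ii) also hold for the same perturbation of a closed connected smooth Riemannian manifold of dimension at least two, with $x\equiv1$.
\end{theorem}

Trapped rays, stable closed geodesics and whispering gallery modes are all allowed. The first consequence is a localized observability inequality.

\begin{theorem}\label{thm:waves}
There is a deterministic $C$ such that the following holds almost surely for $g_\xi$. Let $\omega\subset M$ be nonempty and open, let $\lambda\ge\lambda_0(\xi,\omega)$ and let $T\ge\exp(C(\log\lambda)^2)$. Then every wave with data in $\operatorname{Span}\{\phi_j:\lambda_j\le\lambda\}$ satisfies
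\[
\boxed{\ \norm{\nabla u_0}^2+\norm{u_1}^2\le e^{(\log\lambda)^C}\,\frac1T\int_0^T\!\!\int_\omega|\Obs u|^2\,dv_G\,dt .\ }
\]
\end{theorem}

The second consequence concerns the inverse problem. We call a gas giant \emph{$\omega$-regular} if, for all large $j$, the eigenvalue $\lambda_j^2$ is simple and $\norm{\Obs\phi_j}_{L^2(\omega)}\ge e^{-\sqrt{\lambda_j}}$. By Theorem~\ref{thm:main}, $g_\xi$ is almost surely $\omega$-regular for every $\omega$. A wave \emph{excites} $\phi_j$ if $u_0$ and $u_1$ are not both orthogonal to $\phi_j$.

\begin{theorem}\label{thm:inverse}
Let $(X^1,g^1)$ and $(X^2,g^2)$ be gas giants of dimension $n+1$ whose boundaries share a nonempty open set $\omega$. Assume that both are $\omega$-regular. Let $u^i$ be a wave on $X^i$ that excites all but finitely many modes. If
\begin{equation}\label{eq:data}
\Obs u^1=\Obs u^2\qquad\text{on }(0,\infty)\times\omega,
\end{equation}
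then there is a homeomorphism $\Psi:X^1\to X^2$, equal to the identity on $\omega$, which is a smooth isometry of the interiors and satisfies $u^1=u^2\circ\Psi$.

It suffices to have \eqref{eq:data} at the points $(t,y(t))$, where $y(t)\in\omega$ is the position of a single sensor that rests for arbitrarily long times at each point of a countable dense subset of $\omega$.
\end{theorem}

The orders, the topologies and the initial data are not assumed to be known.

\begin{remark}\label{rem:round}
The perturbation cannot be dropped. Let $g$ be rotationally symmetric on a ball, with $n\ge2$. A test function at depth $l^{-2/(\beta+2)}$ shows that the lowest mode of angular degree $l$ has frequency $\lambda\le Cl^{2/(\beta+2)}$. Take its angular part to be a highest-weight harmonic. If $\omega$ lies at positive distance from the great circle on which these harmonics concentrate, then $\norm{\Obs\phi}_{L^2(\omega)}\le C\exp(-c\lambda^{1+\beta/2})$.
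\end{remark}

Throughout, ``almost surely'' refers to the measures of Section~\ref{sec:model}. In particular, the metrics satisfying (i)--(iii) are $C^\infty$-dense. We do not claim Baire genericity, nor Theorem~\ref{thm:waves} in a time independent of $\lambda$, and we do not optimize $C$.

\subsection{Related results}

Uniform observability of waves is governed by the geometric control condition \cite{BLR}. Without it, the general lower bound for an eigenfunction on an open set is $e^{-C\lambda}$ \cite{DF,LR}, which is attained on spheres. See \cite{LL19} for the corresponding estimates for waves and \cite{LL22} for hypoelliptic operators. Uniform lower bounds on arbitrary open sets are known in special geometries, such as flat tori \cite{AM} and negatively curved surfaces \cite{DJN}. We know of no earlier subexponential bound for a dense set of smooth metrics on an arbitrary manifold. For gas giants, the known localized results are the band-limited and the long-time averaged estimates of \cite{dHKT,dHKT2}. We take the setting and the question from \cite{dHKT}, but use none of its theorems.

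Generic simplicity of eigenvalues is due to Uhlenbeck \cite{U}. Quantitative level spacing for random Schr\"odinger operators goes back to Minami \cite{Mi} and was obtained in the continuum, at low energy, by Dietlein and Elgart \cite{DE}. Our successive splitting of clusters is in their spirit. The use of analyticity in one random variable follows the Cartan-type arguments of \cite{Bo,DE}. The exponential weights of Section~\ref{sec:beam} are of Combes--Thomas type \cite{CT}. For Carleman estimates at other singular boundaries, see \cite{HS}.

That lower bounds on eigenfunctions can replace unknown norming constants in inverse problems is an idea of Lassas and Oksanen \cite{LO}. Feizmohammadi and Krupchyk \cite{FK} applied it to a single passive measurement on closed manifolds, under uniform observability and an antipodal condition. Ylinen \cite{Y} studies a spectral threshold for the related disjoint data problem. Our proof of Theorem~\ref{thm:inverse} follows this strategy, together with Tataru's theorem \cite{Ta} and the boundary distance representation \cite{KKL}. What is new there is the singular boundary and, through Theorem~\ref{thm:main}, the absence of any condition on the rays or on the size of the patch.

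\subsection{Structure of the article}

The mechanism behind Theorem~\ref{thm:main} is that a tiny bump, placed where a mode is large, radiates into any nearby region. The obstacle is that other nearly resonant states could block this radiation. Section~\ref{sec:beam} constructs, in a Euclidean model, an accurate beam joining a very small ball to a large one. Section~\ref{sec:random} shows that blocking states are improbable and proves (i) and (ii). Section~\ref{sec:boundary} passes from the interior to the flux by a Carleman estimate and proves (iii). Section~\ref{sec:consequences} proves Theorems~\ref{thm:waves} and~\ref{thm:inverse}. The appendix treats distance functions.

\section{A Euclidean model: the focused beam}\label{sec:beam}

\paragraph{Setting.}
We write $F(p)=\int e^{ip\cdot\zeta}\widehat F(\zeta)\,d\zeta$ on $\R^d$, and $D=-i\nabla$. Unless stated otherwise, Gevrey means Gevrey of order $2$, so that a Gevrey cutoff satisfies $|\widehat F|\le Ce^{-c|\zeta|^{1/2}}$. Consider parameters
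\[
0<\hbar<1,\qquad e^{-\hbar^{-1/2}}\le h\le\hbar^3,\qquad \varrho=h/\hbar,
\]
and the self-adjoint operator $P=-h^2\operatorname{div}(A\nabla)-V$, with $A$ real symmetric and $V$ real. We assume that the Fourier transforms of $A-I$ and $V-1$ are supported in $\{|\zeta|\le1/\varrho\}$, and that
\begin{equation}\label{eq:AV}
\int(1+|\zeta|)\big(|\widehat{A-I}|+|\widehat{V-1}|\big)\,d\zeta\le\eta,\qquad |A(0)-I|+|V(0)-1|\le\hbar^2 .
\end{equation}

\begin{proposition}\label{prop:beam}
For each $\theta\in(0,1)$ there are $\eta,c,C,\hbar_0>0$ such that the following holds for $\hbar\le\hbar_0$. There are complex functions $b\in H^2$ and $f,\ell\in L^2$, supported respectively in $B(0,3)$, $B(0,h\hbar^{-2})$ and $B(e_1,\theta)$, with
\[
\norm b_{H^1}+\norm f+\norm\ell\le Ch^{-2},\qquad \norm{Pb-f+\ell}\le e^{-c/\hbar},\qquad |\Im\langle\ell,b\rangle|\ge1 .
\]
\end{proposition}

\begin{proof}
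Let $f_0$ be the $L^2$-normalized multiple of $e^{-|p|^2/2\varrho^2}e^{ip_1/h}$, and let $u(t)=e^{-itP/h}f_0$ for $0\le t\le1$. By ellipticity, $\norm{\langle hD\rangle^2u(t)}\le C$.

\smallskip
\emph{Step 1: Localization in frequency.}
Let $\Upsilon(\zeta)=\exp(\min(|h\zeta-e_1|,1)/\hbar)$. The Fourier kernel of $P$ is supported in $|\zeta-\zeta'|\le1/\varrho$, and conjugation by $\Upsilon(D)$ multiplies it by $\Upsilon(\zeta)/\Upsilon(\zeta')$. This factor equals $1$ unless $|h\zeta|,|h\zeta'|\le3$, and it differs from $1$ by at most $2\varrho|\zeta-\zeta'|$. By Schur's test, $\norm{\Upsilon(D)P\Upsilon(D)^{-1}-P}\le C\varrho\eta$. Since $\norm{\Upsilon(D)f_0}\le C$, Gronwall's lemma gives $\norm{\Upsilon(D)u(t)}\le Ce^{C\eta/\hbar}$.

Put $\eta'=\sqrt\eta$ and $\Lambda=\eta'/4\hbar$. Write $u=u'+u''$, where $u'$ is the part with frequencies in $\{|h\zeta-e_1|\le\eta'\}$. For small $\eta$ we have $\norm{u''}\le Ce^{-2\Lambda}$, and by interpolation $\norm{\langle hD\rangle u''}\le Ce^{-\Lambda}$.

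\smallskip
\emph{Step 2: Localization in space.}
Define $\Omega$ by $\Omega(-\infty)=0$ and
\[
\Omega'(s)=\exp\min\big(\operatorname{sgn}(s)|s|^{1/2},\Lambda\big).
\]
Then $\Omega'(s)\le e^{2|s-s'|^{1/2}}\Omega'(s')$, and hence $\Omega\ge e^{-2}\Omega'$. Let $\theta'=\theta/(4\sqrt d)$, let $e$ be a unit vector, and evaluate $\Omega,\Omega'$ at $(e\cdot(p-2te_1)-\theta't)/\varrho$. The local conservation law for $|u|^2$ gives
\begin{equation}\label{eq:mass}
\varrho\frac d{dt}\int\Omega|u|^2=\int\Omega'\Big(2e\cdot\Re\big(\bar u\,(AhD-e_1)u\big)-\theta'|u|^2\Big).
\end{equation}
Using a Gevrey cutoff in frequency, $(hD-e_1)u'$ is the convolution of $u'$ with a kernel bounded by $C\eta'(\eta'/h)^d\exp(-c|\eta'p/h|^{1/2})$. A translation by $p$ changes $\sqrt{\Omega'}$ by a factor at most $\exp(|\hbar p/h|^{1/2})$. For small $\hbar$, Young's inequality, Step 1 and $\Omega'\le e^\Lambda$ therefore give
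\[
\norm{\sqrt{\Omega'}(AhD-e_1)u}\le C\eta'\norm{\sqrt{\Omega'}u}+Ce^{-\Lambda/2},
\]
with $C$ independent of $\eta$. Fix $\eta$ small compared with $\theta'^2$. The right side of \eqref{eq:mass} is then at most $Ce^{-\Lambda}\le C\varrho$, so $\int\Omega|u|^2\le C$ on $[0,1]$. Taking $e=\pm e_j$, we find that for all $s\ge0$
\begin{equation}\label{eq:loc}
\int_{|p-2te_1|_\infty\ge\theta't+s\varrho}|u(t)|^2\le C\exp\big(-\min(s^{1/2},\Lambda)\big).
\end{equation}
Since $\varrho\le\hbar^2$, the function $u(t)$ is $O(e^{-c/\hbar})$ in $L^2$ outside $B(2te_1,\theta/2)$. Splitting space at $p_1=t/2$, we also get
\begin{equation}\label{eq:overlap}
|\langle u(\varrho\tau),f_0\rangle|\le Ce^{-c\sqrt\tau}+Ce^{-c/\hbar}\qquad(0\le\tau\le1/\varrho).
\end{equation}

\smallskip
\emph{Step 3: The flux of the beam.}
Let $0\le\chi_1\le1$ be smooth, equal to $1$ for $t\le\frac12-\frac\theta8$ and to $0$ for $t\ge\frac12$. Set
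\[
b_0=\frac ih\int_0^1\chi_1u\,dt,\qquad \ell_0=-\int_0^1\chi_1'u\,dt .
\]
Then $Pb_0=f_0-\ell_0$. As $\langle Pb_0,b_0\rangle$ is real,
\[
\Im\langle b_0,\ell_0\rangle=\Im\langle b_0,f_0\rangle=\frac1\hbar\int_0^{1/\varrho}\chi_1(\varrho\tau)\Re\langle u(\varrho\tau),f_0\rangle\,d\tau .
\]
Let $\tilde u(t)$ be obtained from $f_0$ by translating its Gaussian envelope by $2te_1$. By \eqref{eq:AV}, $\norm{(ih\partial_t-P)\tilde u}\le C(\hbar^2+\varrho+t)$. Duhamel's formula gives $\norm{(u-\tilde u)(\varrho\tau)}\le C\tau(1+\tau)\hbar$. Since $\langle\tilde u(\varrho\tau),f_0\rangle=e^{-\tau^2}$, it follows from \eqref{eq:overlap} that the last integral tends to $\sqrt\pi/2$ as $\hbar\to0$, uniformly in the other data. Thus $|\Im\langle b_0,\ell_0\rangle|\ge2$.

Finally, multiply $b_0$ by a smooth cutoff equal to $1$ on $B(0,2)$, and restrict $f_0$ and $\ell_0$ to the required balls. By \eqref{eq:loc} and interpolation, the errors are $O(h^{-C}e^{-c/\hbar})$. The power of $h$ is absorbed by decreasing $c$.
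\end{proof}

\section{Lower bounds for the modes of a random gas giant}\label{sec:random}

This section applies without change when $M=\emptyset$, with $\rho=x=1$.

\subsection{The random metric}\label{sec:model}

By Whitney's approximation theorem we may assume that $X$ and $\rho$ are real-analytic; changing $\rho$ only multiplies $\bar g$ by a smooth positive function. Fix a finite analytic atlas in which the coefficients $F$ of $\bar g$ are restrictions of functions in $C_c^\infty(\R^d)$. Fix a function $W>0$ on $[1,\infty)$ such that
\begin{equation}\label{eq:W}
\frac{W(s)}s\nearrow\infty,\qquad \frac{W(s)}{s^2}\ \text{is nonincreasing},\qquad \int_{|\zeta|\ge2^s}|\widehat F|\le Ce^{-W(s)}\ \text{for all these }F .
\end{equation}
Such a $W$ exists because $\bar g$ is smooth: take $W(s)/s$ concave and growing slowly enough. If $\bar g$ is Gevrey, one can take $W(s)=s^2$.

For $z\in X^\circ$ and $0<r\le c_0x(z)$, with $c_0$ small, a \emph{scaled chart} at $(z,r)$ is a map $p\mapsto z+\Theta p$, $|p|\le20$, written in a chart of the atlas, with $\Theta^{\mathsf T}g(z)\Theta=r^2I$. We have $|\Theta|\asymp r\rho(z)^{\alpha/2}\asymp\rho(z)r/x(z)$. Hence, in a scaled chart, $r^{-2}g=I+O(r/x(z))$ in every $C^k$ norm.

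For $m\ge1$, let $Z_m$ be a maximal $2^{-m}$-separated subset of $\{x\ge2^{-m}/c_0\}$. By a volume comparison, $\#Z_m\le C2^{Cm}$. Fix a nonzero Gevrey function $\chi\ge0$ supported in the unit ball. For an index $\iota=(m,z,i,j)$ with $z\in Z_m$ and $1\le i\le j\le d$, let $S_\iota$ be the symmetric tensor $4^{-m}\chi(p)\,dp^idp^j$ in a fixed scaled chart at $(z,2^{-m})$. We call $m$ the \emph{level} and $z$ the \emph{center} of $\iota$. With $\varepsilon_0>0$ small, we define
\begin{equation}\label{eq:gxi}
\boxed{\ g_\xi=g+\sum_\iota a_m\xi_\iota S_\iota,\qquad a_m=\varepsilon_0e^{-W(m)},\ }
\end{equation}
where the $\xi_\iota$ are independent and uniform in $[-1,1]$. The $C^k$ norm of $\rho^\alpha S_\iota$ in the atlas is at most $2^{C_km}$. Hence $\rho^\alpha(g_\xi-g)$ is smooth on $X$, flat at $M$, and $O(\varepsilon_0)$ in every $C^k$, uniformly in $\xi$.

\paragraph{Notation.}
Balls, the depth $x$, and the norms $\norm\cdot$ of $L^2(X)$ and $\norm\cdot_U$ of $L^2(U)$ refer to $g$. We write $\triangle_\xi$, $dv_\xi$ and $\langle\cdot,\cdot\rangle_\xi$ for the objects attached to $g_\xi$. The form domain $\mathcal V$ does not depend on $\xi$. Let $\lambda$ be a large power of $2$, and set
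\[
L=\log\lambda,\quad I_\lambda=[\lambda^2/4,\lambda^2],\quad \norm u_*^2=\norm u^2+\lambda^{-2}\norm{\nabla u}^2,\quad m_\lambda=\big\lceil\tfrac{11}{10}\log_2\lambda\big\rceil,\quad a=a_{m_\lambda}.
\]
Constants $c,C$ may change from line to line and do not depend on $\lambda$ or $\xi$. A quantity is \emph{negligible} if it is $O(\lambda^{-k})$ for every $k$. By \eqref{eq:W}, $a$ is negligible and $a\ge e^{-CL^2}$. Let $\mathcal U$ consist of the empty set and of the balls $B(z,2^{-m})$ with $z\in Z_m$ and $2^m\le\lambda$. Then $\#\mathcal U\le\lambda^C$.

\paragraph{Standard estimates.}
The spectral subspace of $\triangle_\xi$ for $[0,2\lambda^2]$ has dimension at most $\lambda^C$, by \cite{CdV} and the min-max principle. Put $\mathsf r(z)=\min(x(z),1/\lambda)$. Every $u$ in this subspace satisfies
\begin{equation}\label{eq:point}
|\nabla^ku(z)|\le C_k\mathsf r(z)^{-k-d/2}\norm u,\qquad \sup_{x\ge c/\lambda}|u|\ge\lambda^{-C}\norm u .
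\end{equation}
The first bound is interior elliptic regularity in a scaled chart. For the second, the one-dimensional Hardy inequality with weight $x^{1-2\nu}$ gives $\norm{u/x}\le C(\norm{\nabla u}+\norm u)$. So half of the mass of $u$ lies in $\{x\ge c/\lambda\}$, a set of volume at most $\lambda^C$.

We also use the doubling estimate of Garofalo and Lin \cite{GL}, in the following form. Let $H\ne0$ be harmonic on $B_8$ for a metric in a fixed small $C^2$ neighborhood of the Euclidean one. Then
\begin{equation}\label{eq:GL}
\sup_{B_8}|H|\le e^N\sup_{B_2}|H|\quad\Longrightarrow\quad \sup_{B(p,s)}|H|\ge s^{C(N+1)}\sup_{B_8}|H|\quad(|p|\le2,\ 0<s\le\tfrac12).
\end{equation}

\subsection{Variation of the metric}

For $E\in I_\lambda$, define the bilinear form
\[
Q_{\xi,E}(u,v)=\lambda^{-2}\int\big(g_\xi(\nabla u,\nabla v)-Euv\big)\,dv_\xi ,
\]
where the gradients are those of $g_\xi$. If $\iota$ has level $m$, then $\partial_{\xi_\iota}Q_{\xi,E}=-a_mB_\iota$, where
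\[
B_\iota(u,v)=\lambda^{-2}\int\langle S_\iota,\mathsf T(u,v)\rangle\,dv_\xi,\qquad
\mathsf T(u,v)=du\odot dv-\tfrac12\big(g_\xi(\nabla u,\nabla v)-Euv\big)g_\xi .
\]
Here $\odot$ is the symmetrized tensor product. We have $|B_\iota(u,v)|\le C\norm u_*\norm v_*$, and the norms may be taken over $\supp S_\iota$. For real $u,v$, the tensor $\mathsf T(u,v)$ has the eigenvalues $\frac12(Euv\pm|\nabla u||\nabla v|)$, because $d\ge2$. Hence
\begin{equation}\label{eq:T}
|\mathsf T(u,v)|\ge\tfrac12E|uv|.
\end{equation}
The tensors $dp^idp^j$ form a basis and $\chi\ge0$, so the bumps detect $\mathsf T=\mathsf T(u,v)$ wherever it varies slowly. Precisely, suppose that $2^{-m}\le c\,x(z)$ and that $|\nabla\mathsf T|\le c2^m|\mathsf T(z)|$ on $B(z,3\cdot2^{-m})$, with $c$ small. Then some $\iota$ of level $m$, centered within $2^{-m}$ of $z$, satisfies
\begin{equation}\label{eq:test}
|B_\iota(u,v)|\ge c\lambda^{-2}2^{-md}|\mathsf T(z)| .
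\end{equation}

\subsection{Dark states are simple}

Fix $U\in\mathcal U$. A real function $u\in\mathcal V$ is \emph{$\delta$-dark} at $(\xi,E)$ if
\begin{equation}\label{eq:dark}
\norm u_U\le\delta^{1/2}\norm u_*,\qquad |Q_{\xi,E}(u,v)|\le\norm u_*\big(\delta\norm v_*+\delta^{1/2}\norm v_U\big)\quad\text{for all }v\in\mathcal V .
\end{equation}
A subspace is $\delta$-dark if all its elements are. The point of the definition is that the errors of size $\delta^{1/2}$ live in $U$, so that two dark functions interact only at order $\delta$.

Let $\Pi$ be the spectral projector of $\triangle_\xi$ on $[E-a^{1/4},E+a^{1/4}]$. If $u$ is $Ca$-dark, the spectral theorem gives
\begin{equation}\label{eq:Pi}
\norm{u-\Pi u}_*\le C\lambda^2a^{1/4}\norm u_* .
\end{equation}
The factor on the right is negligible. In particular $\norm u_*\asymp\norm u$.

\begin{lemma}\label{lem:nonscalar}
Let $\mathcal H$ be an $a$-dark space of dimension at least $2$. There are an index $\iota$ of level $m_\lambda$, centered at depth at least $\frac12\lambda^{-41/40}$, and $u,v\in\mathcal H$ with $\langle u,u\rangle_\xi=\langle v,v\rangle_\xi=1$, such that $|B_\iota(u,u)-B_\iota(v,v)|\ge\lambda^{-C}$.
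\end{lemma}

\begin{proof}
By \eqref{eq:Pi} we may replace $\mathcal H$ by $\Pi\mathcal H$. Take an orthonormal pair $u',v'$ in it, and let $F=u'+iv'$. Let $z$ maximize $(\lambda\mathsf r)^k|F|$, where $k$ is a large fixed integer. By \eqref{eq:point} the maximum exists, $|F(z)|\ge\lambda^{-C}$, and $\mathsf r(z)\ge\lambda^{-41/40}$ if $k$ is large enough. Moreover $|F|\le C|F(z)|$ on $B(z,\mathsf r(z)/2)$. On this ball $(\triangle_\xi-E)F$ and its derivatives are negligible. So $|\nabla^jF|\le C\mathsf r(z)^{-j}|F(z)|$ for $j\le2$ on a ball of comparable radius.

Rotate the pair so that $u'(z)=v'(z)$. By \eqref{eq:T}, $\mathsf T=\mathsf T(u',v')$ satisfies $|\mathsf T(z)|\ge c\lambda^2|F(z)|^2$, while $|\nabla\mathsf T|\le C\lambda^{3+3/40}|F(z)|^2$. Since $2^{m_\lambda}\ge\lambda^{11/10}$, \eqref{eq:test} applies and gives $|B_\iota(u',v')|\ge\lambda^{-C}$. Take $u,v=(u'\pm v')/\sqrt2$.
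\end{proof}

\begin{proposition}\label{prop:dark}
For large $\lambda$, the following holds with probability at least $1-\lambda^{-1}$. For no $U\in\mathcal U$ and no $E\in I_\lambda$ is there a two-dimensional $a^{11/10}$-dark space.
\end{proposition}

\begin{proof}
Fix $U$, and put $\delta_k=a^{1+1/(5k)}$, so that $\delta_2=a^{11/10}$. Let $\mathcal E_k$ be the event that there is a $k$-dimensional $\delta_k$-dark space at some $E\in I_\lambda$. It is the projection of a Borel set, hence measurable for the completed probability.

\smallskip
\emph{Step 1: Two tools.}
Fix an index $\iota$ of level $m_\lambda$ and all the variables except $s=\xi_\iota$. Let $u,u'$ be $\delta$-dark at $(s,E)$ and $(s',E')$, with norms $\asymp1$. By \eqref{eq:dark}, both $Q_{s,E}(u,u')$ and $Q_{s',E'}(u,u')$ are $O(\delta)$. Subtracting and using Taylor's formula, with $B_\iota$ evaluated at $(s,E)$, we get
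\begin{equation}\label{eq:star}
\Big|(s'-s)\,a\,\big(B_\iota(u,u')+O(a)\big)+\lambda^{-2}(E'-E)\langle u,u'\rangle_{s'}\Big|\le C\delta .
\end{equation}

Let $\mathcal N$ be the spectral subspace for $[0,2\lambda^2]$ at $s=0$, and let $N=\dim\mathcal N\le\lambda^C$. A function that is $a$-dark at $(s,E)$ is $Ca$-dark at $(0,E)$. By \eqref{eq:Pi} it lies at negligible relative distance from $\mathcal N$. This gives the second tool.
\begin{quote}
$(\ast)$ Let $\mathsf b$ be a bilinear form with $|\mathsf b(u,v)|\le C\norm u_*\norm v_*$. Let $u_0,\dots,u_N$ be $a$-dark, at possibly different $(s,E)$, with norms $\asymp1$ and $|\mathsf b(u_i,u_i)|\ge\lambda^{-C}$. Then $|\mathsf b(u_i,u_j)|\ge\lambda^{-C'}$ for some $i\ne j$.
\end{quote}
Otherwise the matrix of $\mathsf b$ on the projections of the $u_i$ to $\mathcal N$ would be strictly diagonally dominant, and so of rank $N+1$.

We also use repeatedly the following remark. If among any $N+1$ points of a set of reals two lie within $\epsilon$ of each other, then the set splits into $N$ classes of diameter at most $2\epsilon$.

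\smallskip
\emph{Step 2: Large dark spaces are unlikely.}
Let $q$ be a large integer, and let $k_0$ exceed the dimension of the space of $q$-jets at a point. We claim that
\begin{equation}\label{eq:large}
\mathbb P(\mathcal E_{k_0})\le\lambda^{C-q/20}\qquad\text{for }\lambda\ge\lambda(q),
\end{equation}
with $C$ independent of $q$.

On $\mathcal E_{k_0}$, Lemma~\ref{lem:nonscalar} provides $\iota$ and a normalized $u$ in the dark space with $|B_\iota(u,u)|\ge\lambda^{-C}$. There is also a normalized $v$ in this space such that the $q$-jet of $\Pi v$ vanishes at the center of $\iota$. The radius of the bump is at most $\lambda^{-1/20}\mathsf r$ there. So Taylor's formula, \eqref{eq:point} and \eqref{eq:Pi} give $|B_\iota(v,w)|\le\lambda^{C-q/20}\norm w_*$ for all $w$.

Fix $\iota$ and the other variables. Let $\mathcal A$ be the set of $s$ for which such data exist, and choose $E_s,u_s,v_s$ for each of them. Apply \eqref{eq:star} to $v_s,v_{s'}$. Since $\delta_{k_0}/a$ is negligible,
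\[
|E_s-E_{s'}|\,|\langle v_s,v_{s'}\rangle_{s'}|\le\lambda^{C-q/20}a .
\]
We have $\langle\cdot,\cdot\rangle_{s'}=\langle\cdot,\cdot\rangle_0+O(a)$. By $(\ast)$, $\mathcal A$ therefore splits into $N$ classes in each of which $E_s$ varies by at most $\lambda^{C-q/20}a$.

Within one class, $B_\iota$ is a fixed form up to a negligible error. Apply \eqref{eq:star} to $u_s,u_{s'}$, and $(\ast)$ to this form. Among any $N+1$ points of the class, two then satisfy $|s-s'|\le\lambda^{C-q/20}$. Hence $|\mathcal A|\le\lambda^{C-q/20}$. Fubini's theorem and a sum over the at most $\lambda^C$ indices $\iota$ give \eqref{eq:large}.

\smallskip
\emph{Step 3: Lowering the dimension by one.}
We claim that $\mathbb P(\mathcal E_k\setminus\mathcal E_{k+1})$ is negligible for each fixed $k\ge2$. Put $\sigma=(\delta_k\delta_{k+1})^{1/2}$. Both $\delta_k/\sigma$ and $\sigma/\delta_{k+1}$ are negligible.

Fix $\iota$ and the other variables. Let $\mathcal A$ be the set of $s$ for which $\mathcal E_{k+1}$ fails, while there is a $k$-dimensional $\delta_k$-dark space $\mathcal H_s$, at an energy $E_s$, containing $u_s,v_s$ as in Lemma~\ref{lem:nonscalar} for this $\iota$. Divide $[-1,1]$ into $O(a/\sigma)$ intervals of length at most $\sigma/a$. By \eqref{eq:star} and $(\ast)$, the part of $\mathcal A$ in one interval splits into $N$ classes in each of which $E_s$ varies by at most $\lambda^C\sigma$.

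Let $s,s'$ be in one class. Then $\mathcal H_{s'}$ is $\lambda^C\sigma$-dark at $(s,E_s)$. If a unit vector $u'\in\mathcal H_{s'}$ is at distance $\gamma>0$ from $\mathcal H_s$ in the norm $\norm\cdot_*$, then $\mathcal H_s+\R u'$ is $C\gamma^{-2}\lambda^C\sigma$-dark. As $\mathcal E_{k+1}$ fails at $s$, we get $\gamma^2\le\lambda^C\sigma/\delta_{k+1}$, which is negligible. The same holds with $s$ and $s'$ exchanged.

Now apply \eqref{eq:star} to $u_s$ and to its closest vector $u'\in\mathcal H_{s'}$, and divide by $\langle u_s,u'\rangle_{s'}$. We obtain
\[
\big|(s'-s)\,a\,(B_\iota(u_s,u_s)+\text{negligible})+\lambda^{-2}(E_{s'}-E_s)\big|\le C\delta_k .
\]
The same inequality holds for $v_s$. Subtracting the two gives $|s-s'|\le\lambda^C\delta_k/a$. Summing over classes and intervals, $|\mathcal A|\le\lambda^C\delta_k/\sigma$, and the claim follows by summing over $\iota$.

\smallskip
Finally, $\mathcal E_2\subset\mathcal E_{k_0}\cup\bigcup_{2\le k<k_0}(\mathcal E_k\setminus\mathcal E_{k+1})$. Choose $q$ large enough to sum over $U\in\mathcal U$.
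\end{proof}

From now on $\delta=a^{11/10}$. Call an eigenvalue \emph{isolated} if it is simple and at distance at least $\delta$ from the rest of the spectrum. Taking $U=\emptyset$, we see that on the event of Proposition~\ref{prop:dark} every eigenvalue in $I_\lambda$ is isolated.

\subsection{The response of a mode to one bump}

Let $m_*=\lceil2L^{10}\rceil$. For the normalized real eigenfunction $\phi$ of a simple eigenvalue, write $\partial_\iota\phi=\partial\phi/\partial\xi_\iota$. The next result says that a mode which is small on $U$ is unlikely to react strongly on $U$.

\begin{proposition}\label{prop:response}
For large $\lambda$, with probability at least $1-\lambda^{-1}$,
\begin{equation}\label{eq:response}
\norm{\partial_\iota\phi}_U\le e^{L^{11}}\big(\norm\phi_U+e^{-\lambda}\big)
\end{equation}
for every isolated eigenvalue in $I_\lambda$, every $\iota$ of level $m_*$ and every $U\in\mathcal U$.
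\end{proposition}

\begin{proof}
Fix the rank $j$ of the eigenvalue, $\iota$, $U$, and all the variables except $s=\xi_\iota$. The operator $\lambda^2(\triangle_\xi+\lambda^2)^{-1}$ on $(\mathcal V,\norm\cdot_*)$ is holomorphic and uniformly bounded in $|s|<2$, since the Dirichlet form and the volume form are. Suppose that the eigenvalue is isolated and lies in $I_\lambda$ at $s_0$. By the Riesz projection formula \cite{Kato}, $\phi(s)$ extends holomorphically to $|s-s_0|<r_0=c\delta\lambda^{-2}$, with norm at most $C$.

Cover $[-1,1]$ by $O(1/r_0)$ intervals of length $r_0/4$, and consider one that contains such an $s_0$. Let $F$ be the Taylor polynomial of $\phi|_U$ at $s_0$, of degree $N=\lceil4\lambda\rceil$. On this interval, $F$ and $F'$ approximate $\phi$ and $\partial_\iota\phi$ within $e^{-2\lambda}$. So where \eqref{eq:response} fails we have $\norm{F'}_U>e^{L^{11}}\norm F_U$.

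After squaring, this is a polynomial inequality of degree at most $2N$. It therefore holds on at most $2N+1$ intervals. On each such interval $J$, Markov's inequality, which extends to vector-valued polynomials by duality, gives
\[
e^{L^{11}}\sup_J\norm F_U\le\sup_J\norm{F'}_U\le2N^2|J|^{-1}\sup_J\norm F_U .
\]
Thus $|J|\le2N^2e^{-L^{11}}$, and the probability of failure is at most $\lambda^C\delta^{-1}e^{-L^{11}}$. There are at most $e^{CL^{10}}$ choices of $(j,\iota,U)$.
\end{proof}

\subsection{Transmission to a nearby ball}

Let $c_1$ be a small constant. We call a point $z$ and a ball $U=B(z',r')\in\mathcal U$ \emph{linked} if
\[
L^{15}/\lambda\le\dist(z,z')\le c_1x(z),\qquad \tfrac1{100}\dist(z,z')\le r'\le\tfrac12\dist(z,z').
\]

\begin{lemma}\label{lem:beam}
Let $\lambda$ be large, let $z$ and $U$ be linked, and let $E\in I_\lambda$. For every $\xi$ there are complex $b\in\mathcal V$ and $f,\ell\in L^2$, of norm at most $1$ in $L^2(dv_\xi)$, such that $\supp f\subset B(z,L^7/\lambda)$, $\supp\ell\subset U$, and
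\[
|\Im\langle\ell,b\rangle_\xi|\ge\lambda^{-C},\qquad \Big|\lambda^2Q_{\xi,E}(b,v)-\int(f-\ell)v\,dv_\xi\Big|\le a^{3/4}\norm v_*\quad(v\in\mathcal V).
\]
\end{lemma}

\begin{proof}
Take a scaled chart for $g_\xi$ at $(z,r)$ in which $z'$ is the point $e_1$. Then $r\asymp\dist(z,z')$, and $U$ contains $B(e_1,\theta)$ for a fixed $\theta$. Let $\gamma$ be the matrix of $r^{-2}g_\xi$ in this chart. Multiply $\gamma-I$ by a Gevrey cutoff equal to $1$ on $B(0,4)$, keeping the same notation. Put
\[
h=\frac1{r\sqrt E},\qquad \hbar=L^{-3},\qquad V_0=\sqrt{\det\gamma},\qquad A_0=V_0\gamma^{-1}.
\]
These $h,\hbar$ are admissible in Section~\ref{sec:beam}, and for $b$ supported in $B(0,3)$
\[
\lambda^2Q_{\xi,E}(b,v)=Er^d\int(h^2A_0\nabla b\cdot\nabla v-V_0bv)\,dp .
\]
For small $c_1$, the pair $A_0,V_0$ satisfies \eqref{eq:AV}. It remains to remove the frequencies above $1/\varrho=L^{-3}r\sqrt E$.

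Let $\tau_F(R)=\int_{|\zeta|\ge R}|\widehat F|$. Then
\begin{equation}\label{eq:tail}
\tau_{FF'}(R+R')\le\tau_F(R)\tau_{F'}(0)+\tau_F(0)\tau_{F'}(R').
\end{equation}
Set $R=r\lambda L^{-7}\ge cL^8$ and $m'=\log_2(\lambda L^{-15})$. We estimate $\tau_{\gamma-I}(R)$ term by term.
\begin{itemize}
\item The contribution of $g$ is the product of a uniformly Gevrey function, namely the cutoff times $(\rho(z+\Theta p)/\rho(z))^{-\alpha}$, and of bounded combinations of the coefficients of $\bar g(z+\Theta p)$. As $|\Theta|\le Cr$, \eqref{eq:W} and \eqref{eq:tail} bound its tail by $Ce^{-cL^4}+Ce^{-W(m')}$.
\item A bump of level $m\le m'$, multiplied by the cutoff, is uniformly Gevrey at the scale $\min(1,2^{-m}/r)$, because the atlas is analytic. Its tail is at most $Ce^{-cL^4}$. There are at most $\lambda^C$ such bumps.
\item The bumps of level $m>m'$ contribute at most $C\sum_{m>m'}2^{Cm}a_m\le\lambda^Ce^{-W(m')}$.
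\end{itemize}
Since $W(m')\le CL^2$, we get $\tau_{\gamma-I}(R)\le\lambda^Ce^{-W(m')}$.

Now expand $A_0$ and $V_0$ in power series of $\gamma-I$, for which $\tau_{\gamma-I}(0)$ is small. The terms of degree above $L^3$ contribute at most $2^{-L^3}$. For the other terms use \eqref{eq:tail} and $L^3R\le1/\varrho$. The tails of $A_0-I$ and $V_0-1$ beyond $1/\varrho$ are thus at most $\lambda^Ce^{-W(m')}$. By \eqref{eq:W}, $W(m_\lambda)\le(m_\lambda/m')^2W(m')\le1.22\,W(m')$, so these tails are at most $a^{4/5}$.

Apply Proposition~\ref{prop:beam} to the truncations $A,V$ of $A_0,V_0$. Its error $e^{-cL^3}$ is smaller than $a$. Replace $f,\ell$ by $Ef/V_0$, $E\ell/V_0$, and multiply $b,f,\ell$ by $\lambda^{-C}$. All powers of $\lambda$ are absorbed in passing from $a^{4/5}$ to $a^{3/4}$.
\end{proof}

Let $E\in I_\lambda$ be a simple eigenvalue with normalized real eigenfunction $\phi$. Let $\mathcal R$ be the reduced resolvent: $w=\mathcal R\psi$ is the solution orthogonal to $\phi$ of
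\begin{equation}\label{eq:R}
(\triangle_\xi-E)w=\psi-\langle\psi,\phi\rangle_\xi\,\phi .
\end{equation}

\begin{lemma}\label{lem:transmit}
Suppose that the conclusion of Proposition~\ref{prop:dark} holds, that $z$ and $U$ are linked, and that $\norm\phi_U\le e^{-L^{10}}$. Then there is a real $\psi\in L^2(U)$ with $\norm\psi\le C$ such that $w=\mathcal R\psi$ satisfies
\[
\norm w_*\le C\delta^{-1/2},\qquad \norm w_{B(z,L^7/\lambda)}\ge\lambda^{-C}.
\]
\end{lemma}

\begin{proof}
We work in $L^2(U,dv_\xi)$, on which $K=1_U\mathcal R1_U$ is real, bounded and self-adjoint. With $b,f,\ell$ from Lemma~\ref{lem:beam}, put
\[
F=K\ell+1_Ub,\qquad k=(K-i)^{-1}F .
\]
Then $K(k-\ell)=1_Ub+ik$, so $\langle1_Ub+ik,k-\ell\rangle_\xi$ is real. Hence $|\Im\langle b,\ell\rangle_\xi|\le2\norm k+\norm k^2$, and $\norm k\ge\lambda^{-C}$.

The function $\psi_0=(K+i)^{-1}k/\norm k$ satisfies $\norm{\psi_0}^2+\norm{K\psi_0}^2=1$ and $\langle F,\psi_0\rangle_\xi=\norm k$. Taking its real or its imaginary part, we find a real $\psi$ with
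\[
\norm\psi\le1,\qquad \norm{K\psi}\le1,\qquad \Big|\int\psi F\,dv_\xi\Big|\ge\lambda^{-C}.
\]

Let $w=\mathcal R\psi$. Then $\norm w_U\le C$, and \eqref{eq:R} gives
\[
|Q_{\xi,E}(w,v)|\le C\big(\norm v_U+e^{-L^{10}}\norm v_*\big).
\]
The functions $w$ and $\phi$ are orthogonal in $L^2(dv_\xi)$ and for the Dirichlet form of $g_\xi$. If $\norm w_*$ exceeded a large multiple of $\delta^{-1/2}$, they would therefore span a two-dimensional $\delta$-dark space. This is excluded, which proves the first bound.

Finally, Lemma~\ref{lem:beam} and \eqref{eq:R} give
\[
\int fw\,dv_\xi=\int\ell w\,dv_\xi+\lambda^2Q_{\xi,E}(b,w)+O(a^{3/4}\delta^{-1/2})=\int\psi F\,dv_\xi+O\big(e^{-L^{10}}+a^{3/4}\delta^{-1/2}\big).
\]
Since $a^{3/4}\delta^{-1/2}=a^{1/5}$ is negligible, the second bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, parts (i) and (ii)}

By the Borel--Cantelli lemma, almost surely the conclusions of Propositions~\ref{prop:dark} and~\ref{prop:response} hold for all large $\lambda\in2^{\mathbb N}$. Then all eigenvalues in $I_\lambda$ are isolated. As $\delta\ge e^{-CL^2}$, this proves (i). Let $\phi$ be a normalized real eigenfunction with eigenvalue $E\in I_\lambda$.

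\smallskip
\emph{Step 1: One scattering event.}
We claim that, if $z$ and $U$ are linked,
\begin{equation}\label{eq:step}
|\phi(z)|\le e^{L^{21}}\big(\norm\phi_U+e^{-\lambda}\big).
\end{equation}
By \eqref{eq:point} we may assume that $\norm\phi_U\le e^{-L^{10}}$ and $|\phi(z)|\ge e^{-\lambda}$. Take $\psi$ and $w$ from Lemma~\ref{lem:transmit}.

Starting from $z$, move to a point within distance $\lambda^{-3}$ at which $|\phi|$ is more than doubled, for as long as there is one. By \eqref{eq:point} this stops after at most $2\lambda$ moves, at a point $z_0$ with
\[
\dist(z,z_0)\le2\lambda^{-2},\qquad |\phi(z_0)|\ge|\phi(z)|,\qquad \sup_{B(z_0,\lambda^{-3})}|\phi|\le2|\phi(z_0)| .
\]
By elliptic regularity, $|\nabla^k\phi|\le C\lambda^{3k}|\phi(z_0)|$ on $B(z_0,\lambda^{-3}/2)$ for $k\le2$. In particular $|\phi|\ge|\phi(z_0)|/2$ on $B(z_0,\lambda^{-4})$.

By \eqref{eq:R}, the function
\[
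H(\cdot,s)=e^{\sqrt Es}\Big(w-\frac{\langle\psi,\phi\rangle_\xi}{2\sqrt E}\,s\,\phi\Big)
\]
is harmonic for $g_\xi+ds^2$ outside $\overline U\times\R$. Apply \eqref{eq:GL} at the scale $L^7/\lambda$ around $(z,0)$. By Lemma~\ref{lem:transmit} and elliptic regularity we may take $N=CL^7$. So $|H|\ge e^{-CL^8}$ at some point within $\lambda^{-4}$ of $(z_0,0)$. Since $|\langle\psi,\phi\rangle_\xi|\le Ce^{-L^{10}}$, there is $z_1\in B(z_0,\lambda^{-4})$ with $|w(z_1)|\ge e^{-L^9}$.

By \eqref{eq:T}, the tensor $\mathsf T=\mathsf T(\phi,w)$ satisfies $|\mathsf T(z_1)|\ge e^{-L^9}|\phi(z_0)|$. On $B(z_0,\lambda^{-3}/2)$ the $C^2$ norm of $w$ is at most $\lambda^C\delta^{-1/2}$, so $|\nabla\mathsf T|\le e^{L^3}|\phi(z_0)|$ there. By \eqref{eq:test}, some $\iota$ of level $m_*$ satisfies
\begin{equation}\label{eq:Blower}
|B_\iota(\phi,w)|\ge e^{-CL^{10}}|\phi(z)| .
\end{equation}

Now differentiate the eigenvalue equation $Q_{\xi,E}(\phi,w)=0$ with respect to $\xi_\iota$, keeping the test function $w$ fixed. The term containing the derivative of $E$ vanishes because $w\perp\phi$. With \eqref{eq:R} we get
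\[
\lambda^2a_{m_*}B_\iota(\phi,w)=\langle\partial_\iota\phi,\psi\rangle_\xi-\langle\psi,\phi\rangle_\xi\langle\partial_\iota\phi,\phi\rangle_\xi .
\]
Differentiating the normalization of $\phi$ gives $|\langle\partial_\iota\phi,\phi\rangle_\xi|\le C$. By \eqref{eq:response}, the right side is at most $Ce^{L^{11}}(\norm\phi_U+e^{-\lambda})$ in modulus. Since $a_{m_*}\ge e^{-CL^{20}}$, \eqref{eq:Blower} yields \eqref{eq:step}.

\smallskip
\emph{Step 2: Doubling.}
Consider a ball $B(z',r)$ with $c/\lambda\le r\le c_2x(z')$, where $c_2$ is small. Assume that $\sup_{B(z',2r)}|\phi|\ge e^{-N}$, with $0\le N\le\lambda/2$. We claim that
\begin{equation}\label{eq:double}
\sup_{B(z',r)}|\phi|\ge\begin{cases}\exp(-N-L^{22})&\text{if }r\ge2L^{15}/\lambda,\\ \exp(-C(N+L^{15}))&\text{otherwise.}\end{cases}
\end{equation}
In the first case, choose $m$ with $r/16<2^{-m}\le r/8$, and let $U$ be the ball of radius $2^{-m}$ around a point of $Z_m$ closest to $z'$. Then $U\subset B(z',r)$, and $U$ is linked to every point of $B(z',2r)\setminus B(z',r)$. So \eqref{eq:step} applies. In the second case, apply \eqref{eq:GL} at scale $r$ to the harmonic function $e^{\sqrt Es}\phi$, using \eqref{eq:point} for the upper bound.

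\smallskip
\emph{Step 3: A chain of balls.}
By \eqref{eq:point}, $|\phi|\ge\lambda^{-C}$ at some point of depth at least $c/\lambda$. Join a ball of radius $c'/\lambda$ around this point to the ball $B(z,c'/\lambda)$, where $x(z)\ge2/\lambda$, as follows. Double the radius until it is comparable to the depth. Move inward along the normal geodesic, keeping the radius proportional to the depth. Cross a fixed compact part of $X^\circ$ in boundedly many steps. Then do the same in reverse to reach $z$.

We obtain $O(L)$ balls as in Step 2, each contained in the double of the next. Only $O(\log L)$ of them have radius below $2L^{15}/\lambda$. Iterating \eqref{eq:double}, the exponent $N$ never exceeds $C^{\log L}L^{23}\le L^{C'}$. So $\sup_{B(z,c'/\lambda)}|\phi|\ge\exp(-L^{C'})$. The gradient bound in \eqref{eq:point} turns this into the $L^2$ bound of (ii). \qed

\section{Observation at the singular boundary}\label{sec:boundary}

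\paragraph{Setting.}
In this section $g$ is any fixed gas giant metric, written as in \eqref{eq:metric}. Near $M$ we have $dv_g=\mu\,dx\,dv_G$, with $\mu=x^{1-2\nu}J$ and $J|_{x=0}=1$. The quantities $g_1$, $J$, $\partial_xg_1$, $\partial_xJ$ and all their $y$-derivatives are bounded. The wave operator is
\[
\Box=\mathcal L-\mu^{-1}\partial_x\mu\,\partial_x,\qquad \mathcal L=\partial_t^2+x^\beta\triangle_{g_1(x)} .
\]

\subsection{Regularity of the flux}

\begin{lemma}\label{lem:flux}
For each multi-index $\gamma$ there are $C,k$ such that, for $u\in\mathcal D$ and near $M$,
\[
|\partial_y^\gamma u|+|x\partial_x\partial_y^\gamma u|\le Cx^{2\nu}\norm{\triangle_g^ku}.
\]
The limit $\Obs u$ exists in $C^\infty(M)$, and $\sup|\partial_y^\gamma\Obs u|\le C\norm{\triangle_g^ku}$.
\end{lemma}

\begin{proof}
After a cutoff in $x$, whose commutators are controlled by interior regularity, we may assume that $u$ is supported in the collar. Let $\Lambda=(1+\triangle_G)^{1/2}$ and $\kappa=2/(\beta+2)$. Hardy's inequality and the elementary bound $x^{-2}+x^\beta l^2\ge cl^{2\kappa}$ give $\norm{\Lambda^\kappa v}\le C\norm{\nabla v}$ for $v$ in the form domain with support in the collar.

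The coefficients of the Dirichlet form are smooth in $y$, uniformly after removing powers of $x$. Their commutators with $\Lambda^s$ thus have order $s-1$. Testing the equation against a mollified version of $\Lambda^{2s}u$ gives
\[
\norm{\nabla\Lambda^su}\le C\big(\norm{\Lambda^s\triangle_gu}+\norm{\nabla\Lambda^{s-1}u}\big).
\]
By induction on $s$ in steps of $\kappa$, applied to all the $\triangle_g^ju$ together, every $\Lambda^s\triangle_g^ju$ lies in the form domain, with norm at most $C\norm{\triangle_g^ku}$ for some $k$. The Cauchy--Schwarz inequality in $x$ and the Sobolev embedding in $y$ then give $\partial_y^\gamma\triangle_g^ju=O(x^\nu)$.

Next use $\partial_x(\mu\partial_xu)=\mu(x^\beta\triangle_{g_1}u-\triangle_gu)$. If all the $\partial_y^\gamma\triangle_g^ju$ are $O(x^\sigma)$ with $\nu\le\sigma<2\nu$, two integrations show that they are $O(x^{\min(\sigma+1,2\nu)})$. After finitely many steps $\sigma=2\nu$. The right side of the equation is then $O(x)$, so $\mu\partial_xu$ converges with all its $y$-derivatives.
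\end{proof}

\subsection{A Carleman estimate}

Fix coordinates $y$ centered at a point of $M$. Put $\mathbf y=(t,y)$ and $\varphi=\sqrt x+|\mathbf y|^2$. In this subsection, local $L^2$ norms use the measure $dx\,d\mathbf y$.

\begin{proposition}\label{prop:holder}
There is $k$ such that, for every small $\varepsilon>0$, all waves satisfy
\[
\norm u_{L^2(\varphi<\varepsilon)}\le C_\varepsilon\norm{\Obs u}_{C^k(|\mathbf y|^2\le3\varepsilon)}^{1/2}\big(\norm{\triangle_g^ku_0}+\norm{\triangle_g^ku_1}\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
We may assume that $u$ is real.

\smallskip
\emph{Step 1: The weighted inequality.}
Let $e^\Phi=x^{-N}e^{-\tau\varphi}$, with $N$ large and $\tau\ge1$. Let $v$ be supported in $\{\varphi\le3\varepsilon\}$. Assume that $v$ and its derivatives of order at most $2$ in $x\partial_x$ and $\partial_{\mathbf y}$ are $O(x^{2N})$, so that no boundary terms arise below. We claim that
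\begin{equation}\label{eq:carleman}
\norm{e^\Phi v}\le C\norm{e^\Phi\Box v}.
\end{equation}
Put $w=e^\Phi v$ and $q=-\partial_x\Phi=N/x+\tau/(2\sqrt x)$. Then
\[
-q'\ge\frac q{2x},\qquad |q'''|\le\frac{6q}{x^3},\qquad qx\ge N,\qquad \tau\le2\sqrt x\,q .
\]
Define
\[
\mathcal G=\int\frac qx\big(w_x^2+q^2w^2+x^\beta|w_y|^2\big).
\]
Let $\Gamma=\operatorname{diag}(-1,x^\beta g_1^{ij})$, with indices $a,b$ running over $\mathbf y$, and set
\[
P_{\rm s}=\partial_x^2+q^2+\partial_a\Gamma^{ab}\partial_b+4\tau^2\Gamma(\mathbf y,\mathbf y),\qquad P_{\rm a}=2q\partial_x+q',\qquad Y=4\Gamma^{ab}\mathbf y_a\partial_b .
\]
A direct computation gives
\[
-e^\Phi\Box v=(P_{\rm s}+P_{\rm a}+\tau Y)w+O\big(x^{-1}(|w_x|+q|w|)+x^\beta|w_y|\big).
\]
The squared norm of the remainder is at most $C\mathcal G/N$. Integration by parts gives
\[
2\langle P_{\rm s}w,P_{\rm a}w\rangle=\int\Big(-4q'(w_x^2+q^2w^2)+q'''w^2+2q\,\partial_x\Gamma(w_{\mathbf y},w_{\mathbf y})-8\tau^2q\,\partial_x\Gamma(\mathbf y,\mathbf y)w^2\Big).
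\]
For small $x$ we have $\partial_x(x^\beta g_1^{ij})\ge\frac\beta2x^{\beta-1}g_1^{ij}$; this is the convexity of the boundary. So the last expression is at least $c\mathcal G$ for large $N$ and small $\varepsilon$, with $c$ independent of both.

The $t$-component of $Y$ depends only on $t$. Its $y$-components are $O(x^\beta)$ and do not depend on $t$. Another integration by parts therefore yields
\[
\tau|\langle P_{\rm s}w,Yw\rangle|\le C\tau\int\big(w_t^2+w_x^2+q^2w^2+x^\beta|w_y|^2+x^{\beta-1}|w_x||w_y|\big)\le C\tau\int w_t^2+C\varepsilon\mathcal G .
\]
Expanding $\langle P_{\rm s}w,w\rangle$ shows that $\tau\int w_t^2\le\tau\norm{P_{\rm s}w}\norm w+C\varepsilon\mathcal G$. Also $\tau^2\norm w^2\le C\varepsilon\mathcal G$. Hence, for small $\varepsilon$,
\[
\norm{(P_{\rm s}+P_{\rm a}+\tau Y)w}^2\ge\norm{P_{\rm s}w}^2+2\langle P_{\rm s}w,(P_{\rm a}+\tau Y)w\rangle\ge\tfrac c2\mathcal G .
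\]
Fix $N$ large enough to absorb the remainder. This proves \eqref{eq:carleman}.

\smallskip
\emph{Step 2: Subtraction of the boundary expansion.}
Define
\[
\mathcal If=f\int_0^x\mu^{-1}dx',\qquad \mathcal Kw=\int_0^x\mu^{-1}\int_0^{x'}\mu\,\mathcal Lw\,dx''dx' .
\]
By Lemma~\ref{lem:flux}, $u=\mathcal I\Obs u+\mathcal Ku$. The operator $\mathcal K$ is local in $\mathbf y$. It costs two $\mathbf y$-derivatives and improves $O(x^\sigma)$ to $O(x^{\sigma+2})$ for $\sigma\ge2\nu$. Put
\[
v=\mathcal K^Nu=u-\sum_{j<N}\mathcal K^j\mathcal I\Obs u,\qquad\text{so that}\qquad \Box v=-\mathcal L\mathcal K^{N-1}\mathcal I\Obs u .
\]
Let $\mathsf f$ and $\mathsf M$ denote the two norms on the right side of the proposition, with $k$ large. On $\{\varphi\le3\varepsilon\}$ we have $|u-v|\le C\mathsf f$ and $|\Box v|\le Cx^{2N-2}\mathsf f$. The function $v$ and the derivatives of $v$ needed in Step 1 are $O(x^{2N}\mathsf M)$.

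Apply \eqref{eq:carleman} to $v$ multiplied by a cutoff in $\varphi$ that equals $1$ for $\varphi\le2\varepsilon$. We obtain
\[
\norm u_{L^2(\varphi<\varepsilon)}\le C\big(e^{\tau\varepsilon}\mathsf f+e^{-\tau\varepsilon}\mathsf M\big)\qquad(\tau\ge1).
\]
Optimize in $\tau$. If the optimal value is less than $1$, then $\mathsf f\ge c\mathsf M$ and the claim is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part (iii)}

Let $\phi$ be a normalized eigenfunction of frequency $\lambda$. Apply Proposition~\ref{prop:holder} to $\cos(\lambda t)\phi$ at a point of $\omega$. By Lemma~\ref{lem:flux} and interpolation, the local $C^k$ norm of the flux is at most $C(1+\lambda)^C\norm{\Obs\phi}_{L^2(\omega)}^{1/2}$. Hence there is an interior ball $B$, depending only on the metric and on $\omega$, such that
\begin{equation}\label{eq:bridge}
\norm\phi_{L^2(B)}\le C(1+\lambda)^C\norm{\Obs\phi}_{L^2(\omega)}^{1/4}.
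\end{equation}
For $g_\xi$, part (ii) bounds the left side from below by $\exp(-(\log\lambda)^C)$ at high frequency. This gives \eqref{eq:main}, with $C+1$ in place of $C$. \qed

\medskip
We record that, by \eqref{eq:bridge} and elliptic unique continuation, $\Obs$ restricted to $\omega$ is injective on each eigenspace of any gas giant.

\section{Consequences for waves and for the inverse problem}\label{sec:consequences}

\subsection{Proof of Theorem~\ref{thm:waves}}

Write $u=\sum_\mu e^{i\mu t}v_\mu$, where $\mu$ runs over the distinct numbers $\pm\lambda_j$ with $\lambda_j\le\lambda$, and $v_\mu$ lies in the corresponding eigenspace. For large $\lambda$, these numbers are separated by $\gamma=\exp(-C(\log\lambda)^2)$, by Theorem~\ref{thm:main}(i). For $T\ge4\pi/\gamma$, Ingham's inequality \cite{In}, applied at each point of $\omega$, gives
\[
\int_0^T\norm{\Obs u}_{L^2(\omega)}^2\,dt\ge cT\sum_\mu\norm{\Obs v_\mu}_{L^2(\omega)}^2 .
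\]
Use \eqref{eq:main} for the high modes and the injectivity of $\Obs$ on the finitely many remaining eigenspaces. The energy is at most $C\lambda^2\sum_\mu\norm{v_\mu}^2$, and the result follows after increasing $C$. \qed

\subsection{First arrival times}

Distances and supports are taken in the compact space $X$. We use finite speed of propagation, which holds for the Friedrichs Laplacian by the usual energy argument. We also use the global form of Tataru's theorem \cite{Ta,KKL}. It says that a smooth solution of the wave equation on a Riemannian manifold which vanishes on $(-T,T)\times O$, with $O$ open, vanishes at $t=0$ at every point joined to $O$ by a curve of length less than $T$.

\begin{lemma}\label{lem:arrival}
Let $0\ne v\in\mathcal D$, $u=\cos(t\sqrt{\triangle_g})v$ and $y\in M$. Then $\dist(y,\supp v)$ is the supremum of the $T>0$ such that $\Obs u=0$ on $[-T,T]\times O$ for some neighborhood $O$ of $y$ in $M$. The supremum of the empty set is taken to be $0$.
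\end{lemma}

\begin{proof}
Every $T<\dist(y,\supp v)$ has this property, by finite speed of propagation. Conversely, let $T$ have this property and let $T'<T$. By Proposition~\ref{prop:holder}, translated in time, and by compactness, $u=0$ on $[-T',T']\times O'$ for some neighborhood $O'$ of $y$ in $X$. Tataru's theorem in $X^\circ$ gives $v=0$ on $B(y,T')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

For $z\in X^i$ and $y\in\omega$, write $r^i_z(y)=\dist_{g^i}(z,y)$.

\smallskip
\emph{Step 1: Matching the modes.}
By Lemma~\ref{lem:flux}, each flux is a uniformly convergent series of exponentials in $t$. If such a series vanishes on arbitrarily long intervals, then averaging against $e^{-i\mu t}$ over these intervals shows that all its coefficients vanish. So either form of the hypothesis implies that the two series have the same coefficients on $\omega$.

Discard finitely many modes on each side and relabel. Both planets then have the same simple eigenvalues $\lambda_j^2$, and $\Obs\phi_j^1=c_j\Obs\phi_j^2$ on $\omega$. By $\omega$-regularity and Lemma~\ref{lem:flux}, $|c_j|^{\pm1}\le Ce^{2\sqrt{\lambda_j}}$.

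\smallskip
\emph{Step 2: Transferring a localized wave.}
Let $z\in X^1$ and $\varepsilon>0$. Take the Fourier transform of an even bump function of Gevrey order less than $3/2$, supported in $[-\varepsilon,\varepsilon]$. Multiply it by an even polynomial vanishing at the discarded frequencies. The result $\psi$ satisfies $|\psi(s)|\le Ce^{-|s|^{2/3}}$, and we may arrange that $\psi(\lambda_j)\ne0$ for some $j$.

Choose an interior test function $f$, supported in $B(z,\varepsilon)$ and not orthogonal to this $\phi_j^1$. Set
\[
v^1=\psi(\sqrt{\triangle_{g^1}})f,\qquad v^2=\sum_jc_j\psi(\lambda_j)\langle f,\phi_j^1\rangle\phi_j^2 .
\]
Both are nonzero and belong to the respective spaces $\mathcal D$. By finite speed of propagation, $\supp v^1\subset\overline{B(z,2\varepsilon)}$. The corresponding cosine waves have the same flux on $\R\times\omega$. By Lemma~\ref{lem:arrival}, $\dist(y,\supp v^1)=\dist(y,\supp v^2)$ for all $y\in\omega$.

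Let $\varepsilon\to0$ and pass to a Hausdorff limit. We obtain a compact set $K\subset X^2$ such that
\begin{equation}\label{eq:min}
r_z^1=\min_{z'\in K}r^2_{z'}\qquad\text{on }\omega .
\end{equation}
The same holds with the two planets exchanged.

\smallskip
\emph{Step 3: The homeomorphism.}
Let $y\in\omega$ be the point attached to $z$ by Lemma~\ref{lem:dist}(a). By \eqref{eq:min} and its analogue, there are $z'\in X^2$ and $z''\in X^1$ with $r^1_{z''}\ge r^2_{z'}\ge r^1_z$ on $\omega$, with equalities at $y$. The lemma gives $z''=z$, and so $r^2_{z'}=r^1_z$.

By the same lemma, each map $z\mapsto r^i_z$ is a continuous injection of a compact space into the bounded continuous functions on $\omega$. We have just shown that the two ranges coincide. So there is a homeomorphism $\Psi$ with $r^2_{\Psi(z)}=r^1_z$. It fixes $\omega$, since $r_y(y)=0$. It maps interior to interior, by invariance of domain.

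\smallskip
\emph{Step 4: The metric and the wave.}
Let $z$ be interior. Choose $y\in\omega$ in the open dense sets given by Lemma~\ref{lem:dist}(b) for both $z$ and $\Psi(z)$. An open piece of an ellipsoid lies in no hyperplane. Hence, for generic points $y_1,\dots,y_d$ near $y$, the distances to these points are smooth coordinates near $z$ and near $\Psi(z)$. In these coordinates $\Psi$ is the identity, so it is a local diffeomorphism.

Differentiating $r^2_{\Psi(z)}(y')=r_z^1(y')$ in $z$, for $y'$ near $y$, shows that the two unit cospheres at $z$ share an open piece. Two centered ellipsoids with this property coincide. Thus $\Psi^*g^2=g^1$.

It follows that $\Psi$ preserves the depth and the normal geodesics issued from $\omega$. So it is the identity in the coordinates $(x,y)$ over $\omega$, and it preserves the flux there. The wave $u^1-u^2\circ\Psi$ then has zero flux on $\R\times\omega$. Its components are eigenfunctions with zero flux on $\omega$, and therefore vanish. \qed

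\appendix

\section{Distance functions of a gas giant}

\begin{lemma}\label{lem:dist}
Let $(X,g)$ be a gas giant, let $\omega\subset M$ be nonempty and open, and let $r_z(y)=\dist(z,y)$.
\begin{enumerate}
\item[(a)] For each $z\in X$ there is $y\in\omega$ with the following property: if $r_{z'}\ge r_z$ on $\omega$ and $r_{z'}(y)=r_z(y)$, then $z'=z$.
\item[(b)] For each $z\in X^\circ$ there is an open dense set of $y\in M$ such that $\dist$ is smooth near $(z,y)$ in $X^\circ\times M$, and $y'\mapsto d_z\dist(z,y')$ is a local diffeomorphism near $y$ into the unit cosphere at $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The metric completion of $X^\circ$ is $X$ with its usual topology, so minimizing curves exist. A curve of length $l$ starting on $M$ moves at most $Cl^{1+\beta/2}$ in $y$. Hence rectifiable curves in $M$ are constant. Near $M$ the tensor $x^{-\beta}g_1(x)$ is strictly decreasing in $x$. Replacing $x$ by $\max(x,\varepsilon)$ therefore strictly shortens any curve that touches $M$ between two nearby points of depth greater than $\varepsilon$. So minimizing curves are interior geodesics, apart from their endpoints.

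Along a unit speed geodesic in the collar, the tangential momentum $\eta$ satisfies $\dot x^2+x^\beta|\eta|^2=1$ and $|\dot\eta|\le C$. If the geodesic issues from $y\in M$, then $\eta$ has a limit $\eta_0$ at $y$, and $\dot x\to1$. With $x$ as parameter, the geodesic solves Hamilton's equations for $-(1-x^\beta|\eta|^2_{g_1(x)})^{1/2}$. These equations are continuous in $x\ge0$ and smooth in $(y,\eta)$. So the geodesic is determined by $(y,\eta_0)$ and depends smoothly on it. Compare also \cite[Section 2.2]{dHIKM}.

Let a minimizer from $y$ to $z\ne y$ have initial momentum $\eta_0$. Deform its initial part $y(x)$ to $y(x)+\chi(x)(y'-y)$, with a cutoff $\chi$ equal to $1$ near $0$. Since $dy/dx=O(x^\beta)$, the length is a smooth function of $y'$. The first variation formula gives
\begin{equation}\label{eq:super}
r_z(y')\le r_z(y)-\eta_0\cdot(y'-y)+O(|y'-y|^2).
\end{equation}

(a) Minimizing $r_z$ plus a steep paraboloid, we find $y\in\omega\setminus\{z\}$ at which a smooth function $\vartheta$ touches $r_z$ from below. It also touches $r_{z'}$ from below at $y$. By \eqref{eq:super}, the minimizers from $y$ to $z$ and to $z'$ both have $\eta_0=-d\vartheta(y)$. They have the same length, so $z'=z$.

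(b) The unit vectors whose geodesics reach $M$ form an open set, on which the exit point and the length are smooth. The directions at $z$ that minimize the distance to their exit point form a compact subset, because limits of minimizers are minimizers. By Sard's theorem, the exit points of the critical directions among them form a compact null set.

Near a point outside this set, $r_z$ is the minimum of finitely many smooth length functions, one for each minimizer. If two of them were equal to $r_z$ on an open set, then \eqref{eq:super} would give the two minimizers the same $\eta_0$, which is impossible. So, on an open dense set of $y$, the minimizer is unique and noncritical. At such a point the inverse function theorem and compactness show that $\dist$ is smooth near $(z,y)$. Its differential in $z$ is minus the unit covector of the minimizer, which proves the last assertion.
\end{proof}

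\begin{thebibliography}{99}
\small

\bibitem{AM} N.~Anantharaman and F.~Maci\`a. Semiclassical measures for the Schr\"odinger equation on the torus. \emph{J. Eur. Math. Soc.}, 16:1253--1288, 2014.

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{Bo} J.~Bourgain. An approach to Wegner's estimate using subharmonicity. \emph{J. Stat. Phys.}, 134:969--978, 2009.

\bibitem{CdV} Y.~Colin de Verdi\`ere, C.~Dietze, M.~V. de~Hoop, and E.~Tr\'elat. Weyl formulae for some singular metrics with application to acoustic modes in gas giants. \emph{Ann. Henri Poincar\'e}, 2026. arXiv:2406.19734.

\bibitem{CT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

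\bibitem{dHIKM} M.~V. de~Hoop, J.~Ilmavirta, A.~Kykk\"anen, and R.~Mazzeo. Geometric inverse problems on gas giants. arXiv:2403.05475, 2024.

\bibitem{dHKT} M.~V. de~Hoop, A.~Kykk\"anen, and E.~Tr\'elat. Boundary observability for gas giant metrics. arXiv:2605.11620, 2026.

\bibitem{dHKT2} M.~V. de~Hoop, A.~Kykk\"anen, and E.~Tr\'elat. Moving localized observations and Ces\`aro asymptotic observability for conservative PDEs. arXiv:2605.11624, 2026.

\bibitem{DE} A.~Dietlein and A.~Elgart. Level spacing and Poisson statistics for continuum random Schr\"odinger operators. \emph{J. Eur. Math. Soc.}, 23:1257--1293, 2021.

\bibitem{DF} H.~Donnelly and C.~Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.}, 93:161--183, 1988.

\bibitem{DJN} S.~Dyatlov, L.~Jin, and S.~Nonnenmacher. Control of eigenfunctions on surfaces of variable curvature. \emph{J. Amer. Math. Soc.}, 35:361--465, 2022.

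\bibitem{FK} A.~Feizmohammadi and K.~Krupchyk. Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723, 2025.

\bibitem{GL} N.~Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. \emph{Indiana Univ. Math. J.}, 35:245--268, 1986.

\bibitem{HS} G.~Holzegel and A.~Shao. Unique continuation from infinity in asymptotically anti-de Sitter spacetimes. \emph{Comm. Math. Phys.}, 347:723--775, 2016.

\bibitem{In} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.}, 41:367--379, 1936.

\bibitem{KKL} A.~Katchalov, Y.~Kurylev, and M.~Lassas. \emph{Inverse boundary spectral problems}. Chapman \& Hall/CRC, 2001.

\bibitem{Kato} T.~Kato. \emph{Perturbation theory for linear operators}. Springer, 1995.

\bibitem{LO} M.~Lassas and L.~Oksanen. Inverse problem for the Riemannian wave equation with Dirichlet data and Neumann data on disjoint sets. \emph{Duke Math. J.}, 163:1071--1103, 2014.

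\bibitem{LL19} C.~Laurent and M.~L\'eautaud. Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. \emph{J. Eur. Math. Soc.}, 21:957--1069, 2019.

\bibitem{LL22} C.~Laurent and M.~L\'eautaud. Tunneling estimates and approximate controllability for hypoelliptic equations. \emph{Mem. Amer. Math. Soc.}, 276, 2022.

\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{Mi} N.~Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177:709--725, 1996.

\bibitem{Ta} D.~Tataru. Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem. \emph{Comm. Partial Differential Equations}, 20:855--884, 1995.

\bibitem{U} K.~Uhlenbeck. Generic properties of eigenfunctions. \emph{Amer. J. Math.}, 98:1059--1078, 1976.

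\bibitem{Y} L.~Ylinen. Uniqueness and nonuniqueness in the disjoint data inverse problem: a sharp spectral threshold. arXiv:2610.00871, 2026.

\end{thebibliography}
\end{document}
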